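\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\dist}{dist}
\newcommand{\om}{\omega}
\newcommand{\ep}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\wt}{\widetilde}

\begin{document}

\begin{center}
{\Large\bf Optimal resonances in one-sided optical cavities:\\[1mm]
a criterion for local extrema and\\[1mm]
all optimal cavities at high frequencies}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip
\noindent{\bf Abstract.}
We consider a 1-D optical cavity that is closed by a perfect conductor at one end and radiates at the other. Its permittivity, subject to $\ep_1\le\ep(s)\le\ep_2$, is to be chosen so that a resonance of prescribed frequency decays as slowly as possible. Karabash proved that every local extremizer of the decay rate, in the $L^\infty$ sense, solves a nonlinear eigenvalue problem. We prove the converse at every frequency. We also show that locally extremal resonances are at most double, and are simple when the outer permittivity lies in $[\ep_1,\ep_2]$. For all sufficiently high frequencies we then find all global minimizers. The optimal cavity is unique, except at a sequence of frequencies tending to infinity, at each of which there are exactly two. Up to exponentially small relative errors, the layer thicknesses and the minimal decay rate are given by an explicit recursion, whose only parameter is the root of a monotone scalar equation.

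\section{Introduction}

The field in an open cavity loses energy by radiation, so its eigenoscillations have complex frequencies $\om=\alpha-\ii\beta$. These are the quasi-normal (QN) eigenvalues, or resonances. A basic design problem is to make the decay rate $\beta$ small for a given frequency $\alpha$, a given size of the device, and a given range of materials. Numerical optimization leads to stacks of layers that resemble Bragg mirrors \cite{KS,HBKW,OW}.

The layered structure was explained by Karabash \cite{Ka1,Ka2}. In \cite{Ka2} he showed that modes with locally extremal decay rate solve a nonlinear equation of bang-bang type. His main theorem identifies the minimal decay rate $\beta_{\min}(\alpha)$ as the least $\beta$ for which a shooting function $W(\alpha-\ii\beta,\theta)$ vanishes at some angle $\theta$. It leaves open what the other zeros of $W$ mean, which zero is the optimal one, and how many optimal cavities there are.

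The closest later works are \cite{KLV,KKV}. Karabash, Logachova and Verbytskyi \cite{KLV} characterized the nonlinear eigenvalues by first-order perturbations and observed numerically that optimal layers are gradually modulated. They also gave an example of two optimal structures for a purely imaginary resonance. Karabash, Koch and Verbytskyi \cite{KKV} connected the problem with minimum-time control, estimated the widths of layers, and found an explicit low-frequency optimizer. The model of \cite{Ka2} is their odd-mode problem. Uniqueness of optimizers and the lengths of their layers are listed as open in \cite[Section 1.3]{KKV}. For a Neumann end, the question of uniqueness at $\alpha\ne0$ goes back to \cite[Remark 2.1]{Ka1}. For two-sided cavities, Osting and Weinstein \cite{OW} conjectured that optimal layers approach a quarter of the wavelength as the cavity becomes long.

The present paper strengthens the results of \cite{Ka2} in two ways, within the same model.

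First, the necessary condition of \cite{Ka2} turns out to be sufficient. Every solution of the nonlinear eigenvalue problem gives a strict local extremizer in the $L^\infty$ sense, and the sign of one integral tells its type. The multiplicity of the resonance is at most two, and this bound is attained. This is Theorem~\ref{t loc}, proved in Sections~\ref{s basic} and~\ref{s loc}. It holds at all frequencies.

Second, we solve the global problem when $\alpha l$ is sufficiently large, where $l$ is the length of the cavity. Theorem~\ref{t main} shows that the optimal cavity is unique, except at a discrete sequence of frequencies. At each of these there are exactly two optimal cavities, and $\beta_{\min}$ has a corner. The theorem gives the number of layers, their thicknesses, and $\beta_{\min}$. The layers do not approach quarter-wave ones. Section~\ref{s lim} introduces the recursion that governs the layers and proves the monotonicity property on which uniqueness rests. Section~\ref{s br} constructs branches of nonlinear eigenvalues. Section~\ref{s opt} shows that every optimal cavity with large $\alpha l$ lies on one of them, and compares the branches. The threshold for $\alpha l$ depends only on the three permittivities, but we do not compute it.

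\section{The model and the optimization problem}

We take the speed of light equal to $1$. Fix $l>0$, $1\le\ep_1<\ep_2$, and the outer permittivity $\ep_\infty\ge1$. Put $n_j=\sqrt{\ep_j}$ and $\nu=\sqrt{\ep_\infty}$. An \emph{admissible cavity} is an element $\ep\in L^\infty(0,l)$ with $\ep_1\le\ep\le\ep_2$. Its QN eigenvalues are the numbers $\om$ for which
\begin{gather}
E''=-\om^2\ep E,\qquad 0<s<l, \label{e lin}\\
E(0)=0,\qquad E'(l)=\ii\om\nu E(l) \label{e bc}
\end{gather}
has a nontrivial solution, called a mode. They lie in the open lower half-plane. If $\psi(s,z)$ solves \eqref{e lin} with $\om=z$, $\psi(0)=0$ and $\psi'(0)=1$, they are the zeros of $F(z)=\ii z\nu\psi(l,z)-\psi'(l,z)$. Multiplicity means the order of the zero.

A pair $\{\om,\ep\}$ is \emph{admissible} if $\om=\alpha-\ii\beta$ is a QN eigenvalue of the admissible cavity $\ep$. As in \cite{Ka2}, it is a \emph{local minimizer} if, for some $\delta>0$, we have $\wt\beta\ge\beta$ for all admissible pairs $\{\alpha-\ii\wt\beta,\wt\ep\}$ with
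\begin{equation}\label{e near}
|\wt\beta-\beta|<\delta,\qquad \|\wt\ep-\ep\|_\infty<\delta .
\end{equation}
It is \emph{strict} if equality occurs only for the pair itself. Local maximizers are defined by the opposite inequality, and both kinds are called local extremizers. The infimum of $\beta$ over all admissible pairs of frequency $\alpha$ is $\beta_{\min}(\alpha)$. A cavity attaining it is \emph{optimal} for $\alpha$.

Let $\chi$ be the indicator function of the open upper half-plane. We call an admissible pair \emph{critical} if it has a mode $E$ with
\begin{equation}\label{e sw}
\ep=\ep_1+(\ep_2-\ep_1)\chi(E^2)\quad\text{a.e.}
\end{equation}
Equations \eqref{e lin}, \eqref{e bc} and \eqref{e sw} form the nonlinear eigenvalue problem of \cite{Ka2}. Its solutions with $E'(0)=e^{\ii\theta}$ correspond to the zeros of $W(\om,\theta)$. The following is the only optimization result that we use without proof.

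\begin{theorem}[{Karabash \cite[Lemma 1 and Theorem 5]{Ka2}; see also \cite{Ka1,KLV}}]\label{t K}
If there is an admissible pair of frequency $\alpha$, then there is an optimal cavity for $\alpha$. Every local extremizer is a critical pair.
\end{theorem}

Below, $c$ and $C$ denote positive constants that may change from line to line.

\section{Critical pairs: basic properties and multiplicities}\label{s basic}

In this section $\om=\alpha-\ii\beta$ with $\alpha,\beta>0$.

\subsection{Layers and a monotone quantity}

Let $E\not\equiv0$ satisfy \eqref{e lin}, \eqref{e sw} and $E(0)=0$. As in \cite[Lemma 4]{Ka2},
\begin{equation}\label{e rot}
|E|^2(\arg E)'=\im(\overline EE')=2\alpha\beta\int_0^s\ep|E|^2>0\qquad(s>0).
\end{equation}
Thus $E(s)\neq0$ for $s>0$, and $E$ turns counterclockwise, with $(\arg E)'\asymp s$ near $0$. The function $\im E^2$ has finitely many zeros in $[0,l]$, and the positive ones are simple. They divide the cavity into \emph{layers}, in which $\ep$ equals $\ep_1$ and $\ep_2$ alternately. A layer with $\ep=n^2$ is \emph{quarter-wave} if its thickness is $\pi/(2\alpha n)$. Put
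\[
h=\ep E^2+\om^{-2}(E')^2 .
\]
The quantity $\im h$ appears in the maximum principle of \cite{KKV}, where its vanishing is related to quarter-wave stacks. We need the real part as well.

\begin{lemma}\label{l h}
The function $h$ is constant in each layer and jumps by $(\ep_2-\ep_1)|E|^2$ at each interface. Hence $\im h$ is constant and $\re h$ is nondecreasing. If $h$ is real, then every layer bounded by two zeros of $\im E^2$ is quarter-wave.
\end{lemma}

\begin{proof}
Inside a layer $h'=0$. Since $E^2$ turns counterclockwise, $\ep$ jumps up where $E^2>0$ and down where $E^2<0$. This gives the jumps of $h$.

Let $h$ be real. In the first layer $E^2=hn^{-2}\sin^2\om ns$, and
\begin{equation}\label{e sin}
\im\sin^2\om ns=-\tfrac12\sin(2\alpha ns)\sinh(2\beta ns).
\end{equation}
The first positive zero is $\pi/(2\alpha n)$. There $X:=E'/(\ii\om E)$ equals $n\tau>0$, where $\tau=\tanh(\pi\beta/2\alpha)$. Suppose that $X=X_0>0$ at the left end $s_0$ of a later layer. Then
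\[
E(s_0+s)/E(s_0)=\cos\om ns+\ii n^{-1}X_0\sin\om ns
\]
has real part $(\cosh\beta ns+n^{-1}X_0\sinh\beta ns)\cos\alpha ns$. So this ratio first becomes imaginary at $s=\pi/(2\alpha n)$, and there $X=n(n+X_0\tau)/(n\tau+X_0)>0$. Induction finishes the proof.
\end{proof}

\subsection{Multiple eigenvalues}

Let $\{\om,\ep\}$ be critical, with $E$ as in \eqref{e sw}. For $z$ near $\om$, let $\psi_z$ be the multiple of $\psi(\cdot,z)$ with $\psi_z(l)=E(l)$. Thus $\psi_\om=E$. Put
\[
X(z)=\frac{\psi_z'(l)}{\ii z\psi_z(l)},\qquad D(z)=\frac{\ii}{z}\,E^2(l)\,(X(z)-\nu).
\]
The functions $D$ and $F$ differ by a nonvanishing analytic factor. The Lagrange identity gives $\partial_z(\psi_z'/\psi_z)(l)=-2z\psi_z^{-2}(l)\int_0^l\ep\psi_z^2$. Also $\int_0^l(E')^2=\ii\om\nu E^2(l)+\om^2\int_0^l\ep E^2$. Therefore (compare \cite[Proposition 4.1]{OW})
\begin{equation}\label{e D'}
D'(\om)=-\frac2\om\int_0^l\ep E^2\,\dd s-\frac{\ii\nu}{\om^2}E^2(l)=-\frac1\om\int_0^l h\,\dd s .
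\end{equation}
In particular, $\om$ is simple whenever $\im h\ne0$.

\begin{lemma}\label{l mult}
Suppose that $\om$ is multiple. Then $\ep_\infty\notin[\ep_1,\ep_2]$, the number $E^2(l)$ is real, and all layers are quarter-wave. The multiplicity equals $2$, and $\im D(z)\ge0$ for all $z$ near $\om$ with $\re z=\alpha$.
\end{lemma}

\begin{proof}
By \eqref{e D'} and Lemma~\ref{l h}, $h$ is real, nondecreasing, and has mean zero. Since $h(0+)\ne0$, there are $k\ge2$ layers, and
\[
0<h(l-)=(\ep(l-)-\ep_\infty)E^2(l).
\]
So $E^2(l)$ is real, and all layers are quarter-wave. Put $\varsigma_j=1$ if the $j$-th layer has permittivity $\ep_1$, and $\varsigma_j=-1$ otherwise. By \eqref{e rot} and \eqref{e sw}, the sign of $E^2(l)$ is $\varsigma_k$. Hence $\ep_\infty<\ep_1$ or $\ep_\infty>\ep_2$.

Let $z=\alpha-\ii\wt\beta$ and $w=e^{-\pi\wt\beta/\alpha}\in(0,1)$. In a layer with $\ep=n^2$, consider the reflection coefficient
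\[
R=\frac{\ii zn\psi_z-\psi_z'}{\ii zn\psi_z+\psi_z'} .
\]
It equals $-1$ at $s=0$ and is multiplied by $-w$ across each layer. At the $j$-th interface it changes to $(R+\varsigma_jr)/(1+\varsigma_jrR)$, where $r=(n_2-n_1)/(n_2+n_1)$. Denote its value at the right end of the $j$-th layer by $\varsigma_jf_j(w)$. Then
\[
f_1=\pm w,\qquad f_{j+1}=w\,\phi(f_j),\qquad \phi(f)=\frac{f+r}{1+rf}.
\]
We have $|f_j|<1$, and $\phi'>0>\phi''$ on $(-1,1)$.

We claim that, at every $w\in(0,1)$,
\begin{itemize}
\item[(a)] $f_j\le0$ implies $f_j'<0$;
\item[(b)] $f_j'\le0$ implies $f_j''\le0$, with strict inequality if $j\ge2$.
\end{itemize}
Both hold for $j=1$. For the induction step use
\[
f_{j+1}'=\phi+w\phi'f_j',\qquad f_{j+1}''=2\phi'f_j'+w\phi''(f_j')^2+w\phi'f_j'' .
\]
If $f_{j+1}\le0$, then $\phi(f_j)\le0$ and $f_j<0$. So $f_j'<0$ and $f_{j+1}'<0$. If $f_{j+1}'\le0$, then $f_j'<0$: this is immediate when $\phi(f_j)>0$, and follows from (a) otherwise. Hence $f_j''\le0$ and $f_{j+1}''<0$. The claim is proved.

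So every critical point of $f_k$ is a nondegenerate maximum. Now $f_k=\varsigma_k(n-X)/(n+X)$, where $n^2=\ep(l-)$. Thus $X$ is positive on the line $\re z=\alpha$, and $f_k$ has negative derivative as a function of $\varsigma_kX$. Since $X(\om)=\nu$ and $X'(\om)=0$, the real function $E^2(l)(X-\nu)$ has on this line a nondegenerate minimum at $\om$, equal to $0$. Finally, $\im D=\alpha|z|^{-2}E^2(l)(X-\nu)$ on this line.
\end{proof}

Double eigenvalues do occur. Take $n_1=2$, $n_2=8$, $\nu=8/5$ and $\alpha l=5\pi/16$. By Lemma~\ref{l h}, the solution of \eqref{e lin}, \eqref{e sw} that starts as $\ii\sin\om n_2s$ produces two quarter-wave layers, with permittivities $\ep_2$ and $\ep_1$. For this cavity $X=(2+8\tau^2)/(5\tau)$, where $\tau=\tanh(\pi\beta/2\alpha)$. So $X-\nu$ has a double zero at $\tau=1/2$.

\section{Perturbations of critical pairs and local extrema}\label{s loc}

Let $\{\om,\ep\}$ be critical with $\alpha>0$, and let $\ep+g$ be admissible. By \eqref{e sw}, $g\im E^2\le0$. Put
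\[
m_0=\int_0^l s^{3/2}|g|\,\dd s,\qquad m_1=\int_0^l|g\im E^2|\,\dd s=-\im\int_0^l gE^2\,\dd s .
\]
The next lemma is a weighted form of a growth estimate familiar in bang-bang control, see e.g.\ \cite{Fe}. The weight is needed because $\im E^2$ may vanish to fourth order at $s=0$.

\begin{lemma}\label{l growth}
We have $m_0^2\le C\|g\|_\infty m_1$, with $C$ independent of $g$.
\end{lemma}

\begin{proof}
Near $0$ we have $\arg E(s)-\arg E(0+)\asymp s^2$, and so $|\im E^2|\ge cs^4$. The other zeros of $\im E^2$ are simple. Thus
\[
|\im E^2(s)|\ge c\,s^{3/2}\dist(s^{5/2},\mathcal Z)
\]
for a finite set $\mathcal Z$. Split the integral $m_0$ according to whether this distance exceeds $r>0$. This gives $m_0\le Cr\|g\|_\infty+Cm_1/r$. Now minimize over $r$.
\end{proof}

\begin{theorem}\label{t loc}
An admissible pair $\{\om,\ep\}$, of any frequency, is a local extremizer if and only if it is critical. In that case it is a strict local extremizer, and the multiplicity of $\om$ is at most $2$. If $\ep_1\le\ep_\infty\le\ep_2$, then $\om$ is simple.

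For a critical pair with $\re\om>0$, put $S=\re\bigl(\om^{-1}\int_0^lh\,\dd s\bigr)$. The pair is a strict local minimizer if $S<0$, and a strict local maximizer if $S>0$. If $S=0$, it is isolated among the admissible pairs of its frequency, and so is both.
\end{theorem}

\begin{proof}
Necessity is Theorem~\ref{t K}. Let the pair be critical, and assume first that $\alpha>0$. The statements on multiplicity follow from Lemma~\ref{l mult}.

Take an admissible pair $\{z,\ep+g\}$, $z=\alpha-\ii\wt\beta$, satisfying \eqref{e near} with small $\delta$. If $g=0$, then $z=\om$. So let $g\ne0$, which gives $m_1>0$. Normalize the mode $\wt E$ of this pair by $\wt E(l)=E(l)$. By continuous dependence on the coefficients, $|\wt E|+|\psi_z|\le Cs$. Integrating $(\psi_z\wt E'-\psi_z'\wt E)'=-z^2g\psi_z\wt E$, we obtain $D(z)=\int_0^lg\psi_z\wt E$.

The difference $\wt E-\psi_z$ vanishes at both ends, and $(\partial_s^2+z^2\ep)(\wt E-\psi_z)=-z^2g\wt E$. Since $\psi(l,\om)\neq0$, this Dirichlet problem has a Green function bounded by $C\min(s,s')\le C\sqrt{ss'}$. Hence $|\wt E-\psi_z|\le Cs^{1/2}m_0$, and
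\begin{equation}\label{e D}
D(z)=\int_0^lg\psi_z^2\,\dd s+O(m_0^2).
\end{equation}

Let $\om$ be simple. Then \eqref{e D} gives $|z-\om|\le Cm_0$. Since $|\psi_z^2-E^2|\le C|z-\om|s^2$, it follows that
\[
D'(\om)(z-\om)=\int_0^lgE^2\,\dd s+O(m_0^2).
\]
Take imaginary parts and use \eqref{e D'} and Lemma~\ref{l growth}. For small $\delta$,
\[
(\wt\beta-\beta)S=-m_1+O(\delta m_1)<0 .
\]
This proves the assertions in all three cases $S<0$, $S>0$ and $S=0$.

Let $\om$ be multiple, so that $S=0$. All layers are quarter-wave and $\psi_z^2(l)$ is real. The computation in Lemma~\ref{l h}, with $z$ in place of $\om$, shows that $\psi_z^2$ is real at every interface. It also shows that $\psi_z^2$ is a real multiple of $\sin^2zns$ in the first layer. Therefore $\im\psi_z^2/\im E^2\to1$ uniformly as $\wt\beta\to\beta$. In the first layer this follows from \eqref{e sin}. In the other layers it follows from $C^1$ convergence, because the zeros of the denominator are simple and are zeros of the numerator. Now \eqref{e D} and Lemma~\ref{l growth} give $\im D(z)\le-m_1/2<0$ for small $\delta$. This contradicts Lemma~\ref{l mult}, so the pair is isolated.

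The case $\alpha<0$ follows by the symmetry $(\om,E)\mapsto(-\overline\om,\ii\overline E)$. If $\alpha=0$, then $\psi(s,\om)\ge s$, and \eqref{e sw} forces $\ep$ to be constant. We may take $E=e^{\pm\ii\pi/4}\psi$, with the sign chosen so that \eqref{e sw} holds. Then $|\im E^2|\ge s^2$, so Lemma~\ref{l growth} remains valid. Also $h$ is a nonzero constant, so $\om$ is simple by \eqref{e D'}. The argument for simple eigenvalues applies unchanged.
\end{proof}

\section{The limiting sequence of layers}\label{s lim}

We now define the quantities that describe optimal cavities at high frequencies. Their connection with the differential equation is established in Section~\ref{s br}. For $q\in\mathbb R$ put
\begin{gather*}
d_1(q)=\frac1{n_1}\Bigl(\frac\pi2-\arctan\frac q{n_1}\Bigr),\qquad
d_2(q)=\frac1{n_2}\Bigl(\frac\pi2+\arctan\frac q{n_2}\Bigr),\\
T=d_1+d_2,\qquad G(q)=\ln\frac{q^2+\ep_2}{q^2+\ep_1}.
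\end{gather*}
Then $T'=(q^2+\ep_2)^{-1}-(q^2+\ep_1)^{-1}<0$ and $G'=2qT'$. So $(2qT-G)'=2T>0$, and
\[
G(q_*)=2q_*T(q_*)
\]
has a unique root $q_*$, which is positive. Since $(G/T)'=T'(2qT-G)/T^2$,
\begin{equation}\label{e max}
G(q)/T(q)\le2q_*,\quad\text{with equality only for }q=q_* .
\end{equation}
The ratio $G/2T$ is the Floquet exponent of the periodic stack with thicknesses $d_1,d_2$. Maximization of such exponents is known from the theory of switched systems \cite{AM}, and we claim no novelty for the number $q_*$.

\subsection{The recursion and its monotonicity}

For $H>0$ define $q_j=q_j(H)>0$ and $A_j=A_j(H)$ by
\begin{equation}\label{e rec}
\frac H{q_{j+1}}-\frac H{q_j}=A_j\bigl(d_1(q_j)+d_2(q_{j+1})\bigr),\qquad A_{j+1}=A_je^{-G(q_{j+1})}.
\end{equation}
The initial values are $A_0=1$ and $q_0=+\infty$, so that $d_1(q_0)=0$. The function $H/q-A_jd_2(q)$ has negative derivative. Hence $q_{j+1}$ is uniquely determined, lies in $(0,q_j)$, and is analytic in $H$. It follows that $A_j\le e^{-jG(q_1)}$, so the numbers $1/q_j$ are bounded. Thus $q_j$ decreases to a limit $Q=Q(H)>0$.

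We also need this convergence for complex $H$. Near a point $(H,Q(H),0)$, one step of \eqref{e rec} is holomorphic in $(H,q_j,A_j)$ and satisfies $|q_{j+1}-q_j|\le C|A_j|$ and $|A_{j+1}|\le e^{-c}|A_j|$. An orbit that comes close enough to this point therefore stays near it. Consequently every compact interval in $(0,\infty)$ has a complex neighborhood in which all $q_j$, $A_j$ and $Q$ are holomorphic and
\begin{equation}\label{e exp}
|A_j|+|q_j-Q|\le Ce^{-cj}\qquad(j\ge1).
\end{equation}
In particular, the functions
\[
\Theta(H)=\sum_{j\ge1}\bigl(T(q_j)-T(Q)\bigr),\qquad \Gamma(H)=\sum_{j\ge1}\bigl(G(q_j)-G(Q)\bigr)
\]
are analytic.

\begin{lemma}\label{l Q}
The function $Q$ maps $(0,\infty)$ onto itself, and $Q'>0$. Moreover,
\begin{equation}\label{e env}
\bigl(\ln(Q/H)-\Gamma\bigr)'=-2Q\,\Theta' .
\end{equation}
\end{lemma}

\begin{proof}
Put $z_j=1/q_j$, $z_\infty=1/Q$, $a_j=A_j/H$, $T_j=T(q_j)$, and
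\[
r_j=\frac{a_j}{a_{j-1}}=\frac{1+\ep_1z_j^2}{1+\ep_2z_j^2},\qquad
\delta_j=z_{j+1}-z_j=a_j\bigl(d_1(q_j)+d_2(q_{j+1})\bigr).
\]

\emph{Step 1: two inequalities.} As functions of $z=1/q$, the thicknesses $d_1$ and $d_2$ have derivatives $(1+\ep_1z^2)^{-1}$ and $-(1+\ep_2z^2)^{-1}$. Hence, for $j\ge1$, we have $\delta_j\ge a_j(T_j-\delta_j)$ and $\delta_{j-1}\ge a_{j-1}(T_j-\delta_{j-1})$. As $a_{j-1}>a_j$,
\begin{equation}\label{e in1}
\delta_{j-1}+\delta_j>\frac{2a_jT_j}{1+a_j}.
\end{equation}
The function
\[
\Psi(q)=\frac{(q^2+\ep_1)d_1(q)+(q^2+\ep_2)d_2(q)}{\ep_2-\ep_1}
\]
has derivative $2qT/(\ep_2-\ep_1)$, so it increases for $q>0$. Using $1-r_j=(\ep_2-\ep_1)/(q_j^2+\ep_2)$, we find
\[
B_j:=\frac{a_jT_j}{1-r_j}=a_j\bigl(\Psi(q_j)+d_1(q_j)\bigr)=a_{j-1}\bigl(\Psi(q_j)-d_2(q_j)\bigr).
\]
Thus $B_j-B_{j+1}=\delta_j+a_j(\Psi(q_j)-\Psi(q_{j+1}))\ge\delta_j$. Summation gives
\begin{equation}\label{e in2}
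(1-r_j)(z_\infty-z_j)\le a_jT_j .
\end{equation}

\emph{Step 2: linearization.} Let a dot denote $-H\,\dd/\dd H$. Put
\[
b_j=\frac{\dot a_j}{a_j},\qquad \xi_j=\Bigl(1+\frac{a_j}{1+\ep_1z_j^2}\Bigr)\dot z_j .
\]
Then $b_0=1$ and $\xi_0=0$. Since $a_j/(1+\ep_1z_j^2)=a_{j-1}/(1+\ep_2z_j^2)$, differentiation of the recursion gives
\begin{equation}\label{e string}
\xi_{j+1}-\xi_j=\delta_jb_j,\qquad b_j-b_{j-1}=-\mu_j\xi_j,\qquad
\mu_j=\frac{2(1-r_j)}{z_j(1+\ep_1z_j^2+a_j)} .
\end{equation}

\emph{Step 3: Sturm comparison.} We compare $\xi_j$ with $f_j=z_j(z_\infty-z_j)$. By \eqref{e in1} and \eqref{e in2},
\[
\mu_jf_j<\delta_{j-1}+\delta_j\qquad(j\ge1).
\]
We have $f_{j+1}-f_j=\delta_j\phi_j$ with $\phi_j=z_\infty-z_j-z_{j+1}$. The Wronskian
\[
Y_j=b_jf_j-\phi_j\xi_j=b_jf_{j+1}-\phi_j\xi_{j+1}
\]
satisfies $Y_0=0$ and
\[
Y_j-Y_{j-1}=(\delta_{j-1}+\delta_j-\mu_jf_j)\xi_j,\qquad \xi_{j+1}f_j-\xi_jf_{j+1}=\delta_jY_j .
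\]
Since $\xi_1=\delta_0>0$, induction gives $\xi_j>0$ and $Y_j\ge Y_1>0$ for all $j\ge1$. By \eqref{e exp} and Cauchy's estimates, $b_j=O(j)$, $f_j=O(e^{-cj})$ and $\xi_j\to\dot z_\infty$. So $z_\infty\dot z_\infty=\lim Y_j>0$, which means $Q'>0$.

\emph{Step 4: the range.} We have $Q<q_1\le H/d_2(0)$, so $Q\to0$ as $H\to0$. Fix $z>0$. Since $\delta_j\le Ca_j\le C/H$, and $r_j\le e^{-G(1/z)}$ once $z_j\ge z$, we get $z_\infty\le z+C(z)/H$. So $Q\to\infty$ as $H\to\infty$.

\emph{Step 5: the identity.} From $G'=2qT'$ we get $2\dot T_j=-z_j(b_j-b_{j-1})$. Summation by parts and \eqref{e string} give $2\sum_{j=1}^N\dot T_j=\xi_N-z_Nb_N$. Hence
\[
\Bigl(\ln\frac{q_N}H-\sum_{j=1}^NG(q_j)\Bigr)^{\textstyle\cdot}=b_N-\frac{\dot z_N}{z_N}=-2Q\sum_{j=1}^N\dot T_j+O(Ne^{-cN}).
\]
Add $NG'(Q)\dot Q=2QNT'(Q)\dot Q$ and let $N\to\infty$. This gives \eqref{e env}.
\end{proof}

We denote by $H_*$ the unique solution of $Q(H_*)=q_*$.

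\subsection{The outermost layer}

Put $n=n_1$ for $\rho\le0$ and $n=n_2$ for $\rho>0$, and define the $C^1$ functions
\[
\Phi(\rho)=\cos^2n\rho+\frac{\nu^2}{n^2}\sin^2n\rho,\qquad M(\rho)=\ln\Phi(\rho)+2q_*\rho .
\]
Let $M_*$ be the minimum of $M$ on $[-d_1(q_*),d_2(q_*)]$, and let $\mathcal R$ be the set of points where it is attained.

\begin{lemma}\label{l end}
The set $\mathcal R$ contains neither $0$ nor an endpoint of the interval. It has at most one point of each sign, and $M''>0$ on $\mathcal R$. If $\ep_\infty\le\ep_1$, it consists of one positive point.
\end{lemma}

\begin{proof}
We have $M'(0)=2q_*>0$. On either side of $0$, the variable $m=-n\cot n\rho$ satisfies $m'=m^2+n^2>0$, and
\[
\Phi=\frac{m^2+\nu^2}{m^2+n^2},\qquad M'=2\,\frac{q_*m^2+(n^2-\nu^2)m+q_*\nu^2}{m^2+\nu^2}.
\]
At both endpoints $m=q_*$, so $M'>0$ there. The values of $M$ at the endpoints differ by $2q_*T(q_*)-G(q_*)=0$. Hence neither endpoint is in $\mathcal R$. The quadratic numerator changes sign from minus to plus at most once, and only at a simple root. This proves the second assertion. If $\nu\le n_1$ and $\rho<0$, then $m>0$ and $M'>0$.
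\end{proof}

For $\rho_*\in\mathcal R$ and $H$ near $H_*$, let $\rho(H)$ be the analytic solution of
\begin{equation}\label{e rho}
(\ln\Phi)'(\rho)=-2Q(H),\qquad\rho(H_*)=\rho_* .
\end{equation}
The numbers
\[
NT(q_*)+\Theta(H_*)+\rho_*,\qquad N=1,2,\dots,\quad\rho_*\in\mathcal R,
\]
are distinct. We arrange them as $L_1<L_2<\dots$, so that each index $k$ corresponds to one pair $(N,\rho_*)$. The gaps $L_{k+1}-L_k$ take at most two values. Finally, put
\[
C_*=\frac{q_*}{\nu H_*}\,e^{2q_*\Theta(H_*)-\Gamma(H_*)+M_*},\qquad
\varkappa=\frac{T(q_*)}{|T'(q_*)|}.
\]

\section{Branches of nonlinear eigenvalues}\label{s br}

For $\alpha>0$ put $t=\alpha s$, $L=\alpha l$, $\gamma=\beta/\alpha$, $\kappa=1-\ii\gamma$, and $y=u+\ii v=\ii E$. The nonlinear eigenvalue problem becomes
\begin{gather}
y''=-\kappa^2\ep y,\qquad y(0)=0,\qquad
\ep=\begin{cases}\ep_2,&uv<0,\\ \ep_1,&uv\ge0,\end{cases}\label{e y}\\
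y'(L)=\ii\kappa\nu y(L).\label{e ybc}
\end{gather}
Formula \eqref{e rot} now reads
\begin{equation}\label{e J}
J:=uv'-u'v=2\gamma\int_0^t\ep|y|^2>0\qquad(t>0).
\end{equation}
Solutions of \eqref{e y} are continued layer by layer to all $t>0$. They may be multiplied by nonzero real constants. We call the zeros of $u$ \emph{nodes}, and the interval between two consecutive nodes a \emph{cell}.

\subsection{Passage through cells}

The \emph{state} at a node $x$ with $u'(x)\ne0$ is
\[
(K,P,A,\zeta)=\bigl(-u'v/\gamma,\ -u'v'/\gamma,\ (u')^2,\ \gamma/(u')^2\bigr)\big|_{t=x}.
\]
Thus $A\zeta=\gamma$. At a positive node $K>0$, and
\begin{equation}\label{e peta}
y'/y=p+\ii/\eta,\qquad\text{where } p=P/K,\quad\eta=\gamma K/A .
\end{equation}
The functions $U(t)=u(x+t)/u'(x)$ and $V(t)=u'(x)v(x+t)/\gamma$ satisfy
\begin{equation}\label{e UV}
\begin{aligned}
U''&=-\ep\bigl[(1-A^2\zeta^2)U+2A\zeta^2V\bigr],& U(0)&=0,& U'(0)&=1,\\
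V''&=-\ep\bigl[(1-A^2\zeta^2)V-2AU\bigr],& V(0)&=-K,& V'(0)&=-P.
\end{aligned}
\end{equation}
We consider this system on the set $\mathcal D$ of real states with $A,\zeta\ge0$ and either $K>0$, or $K=0$ and $P,A>0$. Take $\ep=\ep_2$ up to the first positive zero $\ell_2$ of $V$. Then take $\ep=\ep_1$ up to the first positive zero $\ell=\ell_2+\ell_1$ of $U$. With $\hat G=-\ln\bigl(U'(\ell)^2\bigr)$, the state at the next node is
\[
(K^+,P^+,A^+,\zeta^+)=\bigl(-U'(\ell)V(\ell),\ -U'(\ell)V'(\ell),\ Ae^{-\hat G},\ \zeta e^{\hat G}\bigr).
\]

\begin{lemma}\label{l cell}
The functions $\ell_1,\ell_2,\hat G,K^+,P^+$ are well defined on $\mathcal D$ and extend holomorphically to a neighborhood of it. For $K>0$, each of
\[
K^+-K,\qquad P^+-P,\qquad\hat G-G(P/K),\qquad\ell_i-d_i(P/K)
\]
is the product of $A$ and an analytic function.
\end{lemma}

\begin{proof}
The Wronskian $UV'-U'V$ starts at $K$ and has derivative $2\ep A(U^2+\zeta^2V^2)$. So it is positive for $t>0$. The point $(U,V)$ therefore turns counterclockwise, starting in the fourth quadrant, and crosses the axes transversally.

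For constant $\ep=n^2$ this point cannot stay in the half-plane $U>0$. Indeed, if $A\zeta=0$, then $U$ is a sinusoid. Otherwise $U+\ii\zeta V=C_+e^{\ii\kappa nt}+C_-e^{-\ii\kappa nt}$. Here $C_+\ne0$ because of the direction of rotation, and the first term dominates for large $t$. So $\ell_2$ and $\ell$ exist, and they are analytic by the implicit function theorem.

Let $A=0$ and $q=P/K$. In the first layer $U=n_2^{-1}\sin n_2t$ and $V=-K(\cos n_2t+qn_2^{-1}\sin n_2t)$. Thus $\ell_2=d_2(q)$, and at this point $U=(q^2+\ep_2)^{-1/2}$ and $U'=-qU$. It follows that $\ell_1=d_1(q)$, $U'(\ell)^2=e^{-G(q)}$, and $V'(\ell)/V(\ell)=q$. The Wronskian is constant, so $K^+=K$ and $P^+=P$. All the listed functions thus vanish at $A=0$.
\end{proof}

For $H>0$, let $y_{H,\gamma}$ be the solution of \eqref{e y} with
\[
y'(0)=1-\ii\gamma(1+H).
\]
Its initial state is $(0,1+H,1,\gamma)$. Denote its positive nodes by $\wt x_1<\wt x_2<\dots$, and its states there by $(\wt K_j,\wt P_j,\wt A_j,\gamma/\wt A_j)$.

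\begin{lemma}\label{l shadow}
(i) For $\gamma=0$, the $j$-th cell generated by \eqref{e UV} from this initial state has layers of thicknesses $d_2(q_j)$ and $d_1(q_j)$. It ends at $x_j=\sum_{i=1}^jT(q_i)$ in the state $(K_j,P_j,A_j,0)$, where
\[
K_j=H/q_j+A_jd_1(q_j),\qquad P_j=H+A_j,
\]
and $q_j,A_j$ are given by \eqref{e rec}.

(ii) Fix a compact interval $I\subset(0,\infty)$ and $\Lambda>0$. Let $N$ be large, $H\in I$, and $0<\gamma\le\Lambda A_N(H)$. Then, uniformly for $1\le j\le N$, the quantities
\[
\wt K_j-K_j,\qquad\wt P_j-P_j,\qquad\ln(\wt A_j/A_j),\qquad\wt x_j-x_j,
\]
and the deviations of the thicknesses in the $j$-th cell from $d_i(q_j)$, are $O(e^{-cN})$. So are their first derivatives with respect to $H$ and $\ln\gamma$.
\end{lemma}

\begin{proof}
(i) For $\gamma=0$, with $U=u/u'(x)$ and $V=u'(x)w$, the iteration amounts to solving
\[
u''=-\ep u,\qquad w''=-\ep(w-2u)
\]
with $u(0)=w(0)=0$, $u'(0)=1$ and $w'(0)=-1-H$. The switches occur at the zeros of $uw$. Put $\mathcal K(t)=\int_0^t((u')^2+\ep u^2)$. Differentiation shows that
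\[
\ep uw+u'w'+(u')^2=-H,\qquad uw'-u'w=\mathcal K-uu' .
\]
Let $t_j$ be the zero of $w$ inside the $j$-th cell, and let $t_0=0$. For the moment, \emph{define} $q_j=-u'(t_j)/u(t_j)$, and let $A_j$ be the constant value of $(u')^2+\ep u^2$ on $(t_j,t_{j+1})$.

Since $u$ vanishes at the ends of the cell and not inside it, the thicknesses are $d_2(q_j)$ and $d_1(q_j)$. Also $A_j/A_{j-1}=e^{-G(q_j)}$. At $t_j$ the two identities give $q_j\mathcal K(t_j)=H$. So $q_j>0$ and \eqref{e rec} holds. At $x_j$ they give $K_j=\mathcal K(x_j)$ and $P_j=H+A_j$.

(ii) Let $H$ and $\ln\gamma$ range over complex discs of radius $N^{-2}$ about the given real values. By \eqref{e exp}, $\partial_H\ln A_j=O(j)$. So for $1\le j\le N$ the points $(K_j,P_j,A_j,\gamma/A_j)$ lie within $O(1/N)$ of the compact set
\[
\overline{\{(K_j,P_j,A_j)(H):\ j\ge1,\ H\in I\}}\times[0,\Lambda]\ \subset\ \mathcal D\cap\{K>0\}.
\]
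In a fixed complex neighborhood of this set, the analytic functions of Lemma~\ref{l cell} have bounded derivatives. Put
\[
e_j=|\gamma|+\max_{1\le i\le j}\bigl(|\wt K_i-K_i|+|\wt P_i-P_i|\bigr),\qquad s_j=|\ln(\wt A_j/A_j)| .
\]
Analyticity of the first step gives $e_1+s_1\le C|\gamma|$.

For the functions listed in Lemma~\ref{l cell}, replacing $\zeta$ by $0$ causes an error of only $O(|A\zeta|)=O(|\gamma|)$. Hence, as long as $e_j+s_j\le1/N$,
\[
e_{j+1}\le e_j+Ce^{-cj}(e_j+s_j)+C|\gamma|,\qquad s_{j+1}\le(1+Ce^{-cj})s_j+Ce_j .
\]
The second inequality gives $s_j\le Cje_j$. The first then gives $e_{j+1}\le(1+Cje^{-cj})e_j+C|\gamma|$. So $e_j\le Cj|\gamma|$ and $s_j\le Cj^2|\gamma|$.

As $|\gamma|\le Ce^{-cN}$, the condition $e_j+s_j\le1/N$ persists up to $j=N$ when $N$ is large. The thicknesses and nodes then have errors $O(N^3|\gamma|)$. Cauchy's estimates bound the derivatives, at the cost of a factor $N^2$.
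\end{proof}

\subsection{The radiation condition}

For given $N$, we replace $\gamma$ by the variable
\begin{equation}\label{e lam}
\lambda=\ln\gamma+NG(Q)+\Gamma(H)+\ln(H/Q).
\end{equation}
Let $(H,\lambda)$ range over a compact subset of $(0,\infty)\times\mathbb R$. By Lemma~\ref{l shadow} and \eqref{e exp}, the data \eqref{e peta} at the $N$-th node satisfy
\begin{equation}\label{e node}
p_N\simeq Q,\qquad\ln\eta_N\simeq\lambda,\qquad\wt x_N\simeq NT(Q)+\Theta(H).
\end{equation}
Here $\simeq$ means that the difference is $O(e^{-cN})$ together with its first derivatives. The change of variables costs only a factor $N$. The two layers adjacent to $\wt x_N$ have thicknesses $d_1(Q)+o(1)$ on the left and $d_2(Q)+o(1)$ on the right.

Suppose that $L=\wt x_N+\rho$ lies in the closure of one of these two layers. Solving the equation from $L$ to $\wt x_N$, we see that \eqref{e ybc} is equivalent to
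\begin{equation}\label{e match}
p_N+\frac\ii{\eta_N}=\kappa n\,\frac{n\sin\kappa n\rho+\ii\nu\cos\kappa n\rho}{n\cos\kappa n\rho-\ii\nu\sin\kappa n\rho}.
\end{equation}
At $\gamma=0$ the right-hand side equals $-\Phi'/(2\Phi)+\ii\nu/\Phi$. So for $\rho$ near a point $\rho_*\in\mathcal R$, equation \eqref{e match} is a system of the form
\[
2Q(H)+(\ln\Phi)'(\rho)\simeq0,\qquad\lambda-\ln(\Phi(\rho)/\nu)\simeq0 .
\]
By Lemma~\ref{l end}, the Jacobian of the left-hand sides with respect to $(\rho,\lambda)$ is invertible at $\rho_*$.

The implicit function theorem now gives a closed interval $I_*$ centered at $H_*$ and a neighborhood $\mathcal U(\rho_*)$ of $(\rho_*,\ln(\Phi(\rho_*)/\nu))$, both independent of $N$, with the following property. \emph{For all large $N$ and all $H\in I_*$, equation \eqref{e match} has exactly one solution $(\rho,\lambda)$ in $\mathcal U(\rho_*)$.} This solution is analytic in $H$. It gives a critical pair with
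\begin{equation}\label{e branch}
L\simeq NT(Q)+\Theta(H)+\rho(H),\qquad
\ln\gamma\simeq-NG(Q)-\Gamma(H)+\ln\frac{Q\,\Phi(\rho(H))}{\nu H}.
\end{equation}
We call this family the \emph{$k$-th branch}, where $k$ corresponds to $(N,\rho_*)$. Its cavities have $2N$ layers if $\rho_*<0$, and $2N+1$ layers if $\rho_*>0$. By Lemma~\ref{l end}, different branches have different numbers of layers.

\begin{lemma}\label{l branch}
For large $k$, the $k$-th branch is parametrized analytically by $L$, on an interval that contains $\{|L-L_k|\le cL_k\}$. On this interval the function $F_k(L)=\ln(\gamma/C_*)+2q_*L$ satisfies
\begin{equation}\label{e far}
F_k(L)\ge c\,(L-L_k)^2/L-Ce^{-cL}.
\end{equation}
For bounded $L-L_k$ we have $H=H_*+O(1/L)$ and
\begin{equation}\label{e close}
F_k(L)=\varkappa\frac{(L-L_k)^2}L+O(L^{-2}),\qquad F_k'(L)=2\varkappa\frac{L-L_k}L+O(L^{-2}).
\end{equation}
\end{lemma}

\begin{proof}
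By Lemma~\ref{l Q} we may use $Q$ as the parameter. Then \eqref{e branch} gives $L\asymp N$ and
\[
\dd L/\dd Q=NT'(Q)+O(1),
\]
which is negative and of order $N$. At $Q=q_*$ we have $L=L_k+O(e^{-cN})$ and $F_k=O(e^{-cN})$. This proves the first assertion.

Differentiate \eqref{e branch} and use $G'=2qT'$, \eqref{e env} and \eqref{e rho}. The result is $\dd\ln\gamma/\dd L=-2Q+O(e^{-cN})$, that is,
\[
F_k'(L)=2(q_*-Q)+O(e^{-cN}).
\]
Since $\dd Q/\dd L\le-c/N$, integration gives \eqref{e far}. For bounded $L-L_k$ we have $N=L/T(q_*)+O(1)$, and so $q_*-Q=\varkappa(L-L_k)/L+O(L^{-2})$. This gives the remaining assertions.
\end{proof}

\section{Optimal cavities for high frequencies}\label{s opt}

By Lemma~\ref{l branch}, admissible pairs exist for all large $L$, and optimal ones satisfy
\begin{equation}\label{e upper}
\ln(\gamma/C_*)+2q_*L\le C/L .
\end{equation}

\begin{lemma}\label{l all}
For all sufficiently large $L$, every optimal pair belongs to one of the branches.
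\end{lemma}

\begin{proof}
Take any sequence of optimal pairs with $L\to\infty$. It is enough to show that infinitely many of them lie on branches. By Theorem~\ref{t K}, they come from solutions $y$ of \eqref{e y}, \eqref{e ybc}. By \eqref{e upper}, $\gamma\to0$. At a positive node we use the data $p,\eta$ of \eqref{e peta} and put $\sigma=\gamma/\eta$. After multiplying $y$ by a positive constant, the state at that node is $(1,p,\sigma,\eta)$.

\emph{Step 1: a node near $L$.} Normalize $|y(L)|=1$. On $[L,L+4]$ we have $|y|+|y'|\le C$ and $J\ge J(L)=\nu$. Hence $u^2+(u')^2\ge c$ there, and
\[
\frac{\dd}{\dd t}\arg(u'+\ii u)=\frac{(u')^2-uu''}{u^2+(u')^2}\ge1-C\gamma .
\]
So the first node $x^{(0)}\ge L$ lies in $[L,L+4]$. Since $-u'v=J\ge\nu$ at this node, its data satisfy
\[
|p^{(0)}|\le C_0,\qquad C_0^{-1}\le\eta^{(0)}\le C_0
\]
for a fixed $C_0$.

\emph{Step 2: moving to the left.} Let $|p|\le C_0+1$ and $0\le\eta\le C_0$. Solve \eqref{e UV} to the left from the state $(1,p,\sigma,\eta)$, first with $\ep_1$ until $V=0$ and then with $\ep_2$ until $U=0$. For $\sigma=0$ this reverses the explicit cell in Lemma~\ref{l cell}. In that case the Wronskian equals $1$ and both zeros are simple.

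By the implicit function theorem and compactness, the following holds for small $\sigma$. A node with such data is preceded by a whole cell, on whose closure $J>0$. The left end of this cell is therefore a positive node. Its data and the length $\ell$ of the cell satisfy
\[
p^-=p+O(\sigma),\qquad\ln(\sigma^-/\sigma)=G(p)+O(\sigma),\qquad\ell=T(p)+O(\sigma).
\]

Fix a small $\sigma_0>0$. Pass from $x^{(0)}$ to the preceding nodes $x^{(1)},x^{(2)},\dots$, and stop at the first node $x^{(m)}$ with $\sigma^{(m)}>\sigma_0$. On the range considered, $G$ is bounded above and away from $0$. So $\sigma^{(i)}$ grows geometrically and $\eta^{(i)}$ decreases. By induction,
\[
|p^{(i)}-p^{(0)}|\le C_1\sigma^{(i)},\qquad\sigma^{(i)}\le C_1\sigma_0\qquad(i\le m),
\]
with $C_1\ge1$ independent of $\sigma_0$. We take $C_1^2\sigma_0\le\min(1,q_*/4)$, so that the data stay in the allowed range. The errors are summable, and $\sigma^{(0)}\asymp\gamma$. Therefore
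\begin{equation}\label{e count}
\ln(1/\gamma)=mG(p^{(0)})+O(1),\qquad L-x^{(m)}=mT(p^{(0)})+O(1).
\end{equation}

\emph{Step 3: the remaining part has bounded length.} Write $x,p,\eta,\sigma$ for $x^{(m)}$ and its data, and normalize $u'(x)=1$. Then $y(x)=-\ii\eta$ and $y'(x)=1-\ii\eta p$, where $\eta=\gamma/\sigma=O(\gamma)$. The function $\hat h=\ep y^2+\kappa^{-2}(y')^2$ satisfies
\begin{equation}\label{e hat}
\hat h(x-)=1-2\ii\gamma(p/\sigma-1)+O(\gamma^2).
\end{equation}
It equals $-h$, so Lemma~\ref{l h} gives $\re\hat h\ge1/2$ on $(0,x)$. Integrating by parts and using \eqref{e J}, we obtain
\[
\frac x2\le\int_0^x\bigl(\ep|y|^2+|y'|^2\bigr)\le2\int_0^x\ep|y|^2+\re(\overline yy')(x)=\frac1\sigma+\eta^2p\le C .
\]
Now \eqref{e count} gives $\ln(1/\gamma)=L\,G(p^{(0)})/T(p^{(0)})+O(1)$. By \eqref{e upper} and \eqref{e max}, $p^{(0)}\to q_*$.

Thus eventually $p\ge q_*/2$, and $1\le p/\sigma-1\le C$. Consider $\hat h(0+)=(y'(0)/\kappa)^2$. Its real part lies in $[1/2,C]$, by Gronwall's inequality on the bounded interval $[0,x]$. Its imaginary part is that of \eqref{e hat}. So its argument lies between $-C\gamma$ and $-c\gamma$. For $y_{H,\gamma}$ this argument equals
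\begin{equation}\label{e arg}
2\arctan\gamma-2\arctan\bigl(\gamma(1+H)\bigr).
\end{equation}
Consequently $y$ is a real multiple of $y_{H,\gamma}$, with $H$ in a fixed compact interval $I\subset(0,\infty)$.

\emph{Step 4: identification of the branch.} Fix a large $\Lambda$, and let $N_1$ be the largest integer with $\gamma\le\Lambda A_{N_1}(H)$. Since $A_{j+1}/A_j\ge\ep_1/\ep_2$, we have $N_1\to\infty$ and $\gamma/A_{N_1}\ge\Lambda\ep_1/\ep_2$. Lemma~\ref{l shadow} gives $\wt x_{N_1}\to\infty$ and, eventually, $\eta_{N_1}\ge c\Lambda$, with $c$ independent of $\Lambda$. Choose $\Lambda$ so that $c\Lambda>C_0$. As $x^{(m)}$ is bounded and $\eta\le C_0$ at all nodes in $[x^{(m)},x^{(0)}]$, it follows that $\wt x_{N_1}>x^{(0)}$. So Lemma~\ref{l shadow} applies to all nodes up to $x^{(0)}$.

The point $L$ lies in a closed layer adjacent to $x^{(0)}$ or to $x^{(1)}$. Let $\wt x_N$ be that node, and put $\rho=L-\wt x_N$. Then $N\to\infty$, $\eta_N\asymp1$ and $p_N\to q_*$. By Lemma~\ref{l shadow}, the variable \eqref{e lam} is bounded and $Q(H)\to q_*$. By Lemma~\ref{l Q}, $H\to H_*$.

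Pass to a subsequence along which $\rho\to\bar\rho\in[-d_1(q_*),d_2(q_*)]$. By \eqref{e match}, $\lambda\to\ln(\Phi(\bar\rho)/\nu)$. Hence \eqref{e lam} and \eqref{e node} give
\[
\ln(\gamma/C_*)+2q_*L=N\bigl(2q_*T(Q)-G(Q)\bigr)+M(\bar\rho)-M_*+o(1).
\]
The first term on the right is nonnegative by \eqref{e max}. So \eqref{e upper} forces $\bar\rho\in\mathcal R$. Eventually $H\in I_*$ and $(\rho,\lambda)\in\mathcal U(\bar\rho)$. By the uniqueness of the solution of \eqref{e match}, the pair lies on the branch $(N,\bar\rho)$.
\end{proof}

We can now state the main result. The index $k_0$ and the constants in the error terms depend only on $\ep_1$, $\ep_2$ and $\ep_\infty$.

\begin{theorem}\label{t main}
Let $1\le\ep_1<\ep_2$ and $\ep_\infty\ge1$. There are an index $k_0$ and increasing frequencies $\alpha_k$, $k\ge k_0$, with
\[
\alpha_kl=\tfrac12(L_k+L_{k+1})+O(1/k),
\]
such that the following statements hold for all $k>k_0$.
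\begin{itemize}
\item[(i)] For $\alpha_{k-1}<\alpha<\alpha_k$ there is exactly one optimal cavity, that of the $k$-th branch. For $\alpha=\alpha_k$ there are exactly two, those of the branches $k$ and $k+1$, and they have different numbers of layers. In all these cases the optimal QN eigenvalue is simple.

\item[(ii)] Let $\alpha_{k-1}\le\alpha\le\alpha_k$ and $L=\alpha l$, and let $(N,\rho_*)$ correspond to $k$. The left-hand side of
\begin{equation}\label{e scalar}
NT(Q(H))+\Theta(H)+\rho(H)=L
\end{equation}
is strictly decreasing on $I_*$, and the equation has a root $H=H_*+O(1/L)$. The optimal cavity of the $k$-th branch has $2N$ layers if $\rho_*<0$, and $2N+1$ layers if $\rho_*>0$. Counted from the conductor, their permittivities are $\ep_2,\ep_1,\ep_2,\dots$. The last layer ends at $s=l$. The thicknesses of the others, multiplied by $\alpha$, are
\[
d_2(q_1(H)),\quad d_1(q_1(H)),\quad d_2(q_2(H)),\quad d_1(q_2(H)),\ \dots
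\]
up to a uniform error $O(e^{-cL})$. With $Q=Q(H)$,
\[
\beta_{\min}(\alpha)=\alpha\,\frac{Q\,\Phi(\rho(H))}{\nu H}\,e^{-NG(Q)-\Gamma(H)}\bigl(1+O(e^{-cL})\bigr).
\]

\item[(iii)] On $[\alpha_{k_0},\infty)$ the function $\beta_{\min}$ is continuous and strictly decreasing. It is real analytic between the points $\alpha_k$, and its derivative jumps down at each $\alpha_k$. With $L=\alpha l$,
\[
\beta_{\min}(\alpha)=C_*\,\alpha\,e^{-2q_*L}\Bigl(1+\frac{\varkappa}{L}\min_i(L-L_i)^2+O(L^{-2})\Bigr).
\]
\end{itemize}
\end{theorem}

\begin{proof}
Let $L\in[L_k,L_{k+1}]$ with $k$ large. By Theorem~\ref{t K} and Lemma~\ref{l all}, the optimal cavities are exactly those of the branches $i$ that minimize $F_i(L)$. Each branch supplies at most one cavity for a given $L$.

By \eqref{e upper} and \eqref{e far}, a minimizing branch has $|L-L_i|\le C$, so \eqref{e close} applies to it. If $i<k$, then $(L-L_i)^2-(L-L_k)^2\ge c$, and so $F_i(L)>F_k(L)$. In the same way, $i>k+1$ is impossible. For the two remaining branches,
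\begin{align*}
F_k-F_{k+1}&=\frac{2\varkappa(L_{k+1}-L_k)}L\Bigl(L-\frac{L_k+L_{k+1}}2\Bigr)+O(L^{-2}),\\
F_k'-F_{k+1}'&=\frac{2\varkappa(L_{k+1}-L_k)}L+O(L^{-2})>0 .
\end{align*}
So $F_k-F_{k+1}$ has exactly one zero in $[L_k,L_{k+1}]$. This zero is simple and lies within $O(1/L)$ of the midpoint. We define $\alpha_kl$ to be this zero. This gives the count in (i) and the corners in (iii). On every branch the angle \eqref{e arg} lies in $(-\pi,0)$. So $\im h\ne0$, and the eigenvalue is simple by \eqref{e D'}.

The derivative of the left-hand side of \eqref{e scalar} is $NT'(Q)Q'+O(1)\le-cN$. By \eqref{e branch}, its root differs from the exact parameter of the branch by $O(e^{-cN})$. The functions $q_j(H)$ are Lipschitz on $I_*$ uniformly in $j$, by \eqref{e exp}. So (ii) follows from Lemmas~\ref{l shadow} and~\ref{l branch} and from \eqref{e branch}.

Finally, $\beta_{\min}=C_*\alpha\exp(F_k(L)-2q_*L)$ on $[\alpha_{k-1},\alpha_k]$. Its logarithmic derivative with respect to $L$ is $-2q_*+O(1/L)<0$. Together with \eqref{e close}, this proves (iii).
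\end{proof}

\section{Conclusions}

For a cavity with a conducting end, the nonlinear eigenvalue problem of \cite{Ka2} describes exactly the $L^\infty$-local extremizers of the decay rate. There are many of them: by Lemma~\ref{l branch} and Theorem~\ref{t loc}, a large frequency $\alpha$ has at least $c\,\alpha l$. Only one or two are optimal. Up to exponentially small errors, the four-dimensional search for them is replaced by the monotone scalar equation \eqref{e scalar}. Since $\beta_{\min}$ is eventually decreasing, the best frequency in a closed bounded range of high frequencies is its upper end.

Only the product $\alpha l$ matters, so Theorem~\ref{t main} also covers long cavities at a fixed frequency. The limiting thicknesses of the inner layers are $d_i(q_j(H_*))/\alpha$, and they do not depend on the outer medium. Because $q_j(H_*)$ decreases to $q_*>0$, the high-index layers become thinner and the low-index layers thicker with distance from the conductor. The former stay above a quarter of the wavelength and the latter below it, by a fixed margin. This agrees with the modulation observed in \cite{KLV}. It also shows that the quarter-wave limit for long cavities, conjectured in \cite{OW} for the two-sided problem, does not hold in the one-sided model.

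The number of optimal cavities at frequencies below $\alpha_{k_0}$ is not determined here.

\end{document}
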